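\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UU}{\mathcal{U}}
\DeclareMathOperator{\conv}{conv}

\title{\textbf{Prescribing the Cells of a\\ Log-Concave Density Estimate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The log-concave maximum likelihood estimate of a weighted sample is
log-linear on the cells of a regular subdivision. Robeva, Sturmfels and Uhler
showed that each regular subdivision is selected by a non-empty open set of
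weights. We give a short, self-contained proof of their theorem. It rests on
Jensen's inequality, support functions and the inverse function theorem, and
it requires no triangulations and no evaluation of integrals. The same method
answers their question about the rank of a matrix of weight vectors.
\end{abstract}

\section{Introduction}

Consider distinct points $X=(x_1,\ldots,x_n)$ in $\RR^d$ whose convex hull $P$
is $d$-dimensional, together with weights $w\in\RR^n_{>0}$. Log-concave density
estimation is the following problem:
\begin{equation}\label{eq:mle}
\text{Maximize } \ \sum_{i=1}^n w_i\log f(x_i) \
\text{ over all log-concave probability densities $f$ on $\RR^d$.}
\end{equation}
Rescaling $w$ does not affect the solution, so we do not ask the weights to
sum to one.

For heights $y\in\RR^n$, the \emph{tent function} $h_{X,y}:P\to\RR$ is the
concave function whose graph is the upper boundary of
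$\conv\{(x_1,y_1),\ldots,(x_n,y_n)\}$. Its regions of linearity are
$d$-polytopes with vertices in $X$. They are the \emph{cells} of the
\emph{regular subdivision} induced by $y$. Cule, Samworth and Stewart
\cite{CSS} proved, for equal weights, that the solution of \eqref{eq:mle} is
the exponential of a tent function. Robeva, Sturmfels and Uhler allowed the
weights to vary, and their main result \cite[Theorem 1.2]{RSU} says that the
cells can then be prescribed at will.

\begin{theorem}\label{thm:main}
For each regular subdivision $\Delta$ of $X$ there is a non-empty open set
$\UU_\Delta\subset\RR^n_{>0}$ with the following property. If
$w\in\UU_\Delta$, then \eqref{eq:mle} has a unique solution, and its logarithm
is a tent function whose regions of linearity are exactly the cells of $\Delta$.
\end{theorem}

Dividing by $w_1+\cdots+w_n$ turns $\UU_\Delta$ into a relatively open subset
of the probability simplex. The points of $X$ need not be in general position,
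and they need not all be vertices of $\Delta$. The difficulty of the theorem
lies in the word ``open''.

\begin{example}\label{ex:square}
Let $X=\bigl((0,0),(1,0),(1,1),(0,1)\bigr)$, and let $\Delta$ have the unit
square as its only cell. The heights that induce $\Delta$ form the hyperplane
$y_1+y_3=y_2+y_4$. A four-dimensional set of weights must therefore lead to
optimal heights that lie exactly on this hyperplane. Continuity of the
estimator cannot account for that.
\end{example}

The proof in \cite{RSU}, which is the only earlier one known to us, starts from
a closed formula for exponential integrals over simplices. Differentiation
yields a symmetric function $H$, which is studied by means of Brion's theorem
and hypergeometric functions of matrix argument. Each regular triangulation
refining $\Delta$ then gives a weight vector. The rank of these vectors is read
off from the secondary polytope at constant heights and bounded nearby by
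semicontinuity. A dimension count for a semi-analytic union of cones ends the
argument.

We replace these steps by one construction: \emph{pitch a separate tent over
each cell of $\Delta$}. Let $L$ be the space of heights for which all these
tents are flat. We perturb the weights along $L$ by the inverse function
theorem. We can perturb them along $L^\perp$ without moving the optimum at all,
because a tent that is not flat encloses positive volume.

The ingredients have precedents. Our optimality test is a variational
inequality of the kind used by D\"umbgen, Samworth and Schuhmacher
\cite[Remark 2.3]{DSS}. It is also a form of the subgradient descriptions of
Axelrod et al.\ \cite[\S 3]{ADSSV} and of Chen, Mazumder and Samworth
\cite[\S 2]{CMS}, who write tent functions as linear programs, as we do.
Grosdos et al.\ \cite[Example 2.4]{GHKKSS} restrict the likelihood to $L$ in
their computations. Integrating support functions is the idea behind the fiber
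polytopes of Billera and Sturmfels \cite{BS}. Splitting $\RR^n$ into smooth and
sharp directions is the $\mathcal{UV}$-decomposition of Lemar\'echal, Oustry
and Sagastiz\'abal \cite{LOS}, and the resulting stability of optima is a theme
of Lewis \cite{Lew}. Our proof assumes no result from these papers, nor from
\cite{CSS} or \cite{RSU}.

Section 2 introduces the tents over the cells, and Section 3 proves
Theorem~\ref{thm:main}. Section~4 is a supplement that the proof does not need.
It shows that our set $\UU_\Delta$ is dense among all weights that select
$\Delta$, and it resolves \cite[Problem 3.10]{RSU}.

\section{Tents over Cells}

Fix a regular subdivision $\Delta$. For a cell $\sigma$, we write $i\in\sigma$
whenever $x_i$ lies in $\sigma$, as a vertex or otherwise. A vector $y\in\RR^n$
lifts $\sigma$ to the polytope $Q_\sigma(y)=\conv\{(x_i,y_i):i\in\sigma\}$. The
height of its upper boundary over a point $t\in\sigma$ is
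\begin{equation}\label{eq:T}
T_y(t)\,=\,\max\Bigl\{\,\sum_{i\in\sigma}\lambda_iy_i\ :\
\lambda_i\ge0,\ \ \sum_{i\in\sigma}\lambda_i=1,\ \
\sum_{i\in\sigma}\lambda_ix_i=t\,\Bigr\}.
\end{equation}
This defines a function $T_y$ on $P$, where for points in several cells we use
the first of these cells in some fixed order. The function $T_y$ need not be
concave on $P$.

Let $L\subseteq\RR^n$ be the linear space of all $v$ such that, for each cell
$\sigma$, some affine function $\ell_{\sigma,v}$ satisfies
$\ell_{\sigma,v}(x_i)=v_i$ for all $i\in\sigma$. This affine function is
unique, and it is linear in $v$. Three properties can be read off from
\eqref{eq:T}.
\begin{itemize}
\item[(T1)] The map $y\mapsto T_y(t)$ is sublinear, that is, convex and
positively homogeneous. Moreover, $|T_y-T_{y'}|\le\max_i|y_i-y_i'|$.
\item[(T2)] For $v\in L$, every admissible $\lambda$ gives
$\sum\lambda_iv_i=\ell_{\sigma,v}(t)$. Hence $T_v(t)=\ell_{\sigma,v}(t)$ is
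linear in $v\in L$, and $T_{y+v}=T_y+T_v$ for all $y\in\RR^n$.
\item[(T3)] If $g$ is concave and $g(x_i)=y_i$ for all $i$, then $T_y\le g$ on
$P$, by Jensen's inequality.
\end{itemize}

The familiar \emph{secondary cone} of $\Delta$ (cf.\ \cite[Chapter 5]{DRS}) is
\[
\CC\,=\,\{\,u\in L\ :\ \ell_{\sigma,u}(x_j)>u_j
\ \text{ for all cells $\sigma$ and all } j\notin\sigma\,\}.
\]

\begin{lemma}\label{lem:cone}
The set $\CC$ is non-empty and open in $L$. Every $u\in\CC$ induces $\Delta$
and satisfies $h_{X,u}=T_u$.
\end{lemma}

\begin{proof}
Finitely many strict linear inequalities define an open set. Take a tent
function $h$ whose regions of linearity are the cells of $\Delta$. The affine
function that equals $h$ on $\sigma$ exceeds $h$ on $P\setminus\sigma$, so
$(h(x_1),\ldots,h(x_n))\in\CC$. For any $u\in\CC$, the graph of
$\ell_{\sigma,u}$ supports $\conv\{(x_i,u_i):1\le i\le n\}$ from above and
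meets it in $Q_\sigma(u)$. Thus $h_{X,u}\le\ell_{\sigma,u}$, with equality
exactly on $\sigma$.
\end{proof}

For $u\in L$ and $y\in\RR^n$ we set
\[
Z(u)\,=\,\int_P e^{T_u(t)}\,dt\qquad\text{and}\qquad
p_u(y)\,=\,\int_P T_y(t)\,e^{T_u(t)}\,dt .
\]
We recall that a real-valued sublinear function $p$ on a Euclidean space is the
support function of a non-empty compact convex set $B$, meaning that
$p(z)=\max_{b\in B}b\cdot z$ for all $z$; see \cite[Theorem 1.7.1]{Sch}. The
next lemma is the key to openness.

\begin{lemma}\label{lem:width}
For each $u\in L$ there exists $b\in L^\perp$ such that $b\cdot z<p_u(z)$ for
all non-zero $z\in L^\perp$.
\end{lemma}

\begin{proof}
If $L^\perp=\{0\}$ then take $b=0$. Otherwise, by (T1), the restriction of
$p_u$ to $L^\perp$ is the support function of a non-empty compact convex set
$B\subset L^\perp$. For non-zero $z\in L^\perp$,
\[
\max_{b\in B}\,b\cdot z-\min_{b\in B}\,b\cdot z\,=\,p_u(z)+p_u(-z)
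\,=\,\int_P\,(T_z+T_{-z})\,e^{T_u}\,dt .
\]
For $t$ in the interior of $\sigma$, the number $T_z(t)+T_{-z}(t)$ is the
length of the vertical segment of $Q_\sigma(z)$ over $t$. Since $z\notin L$,
some $Q_\sigma(z)$ has dimension $d+1$, so the integral is positive. Hence $B$
lies in no affine hyperplane of $L^\perp$. Being convex, it has an interior
point $b$, and such a point satisfies the strict inequalities.
\end{proof}

\section{An Open Set of Weights}

We first give a sufficient condition for optimality. For $u\in\CC$, let $f_u$
be equal to $e^{T_u}/Z(u)$ on $P$ and to zero elsewhere. By
Lemma~\ref{lem:cone}, this is a log-concave density, and the regions of
linearity of $\log f_u$ are the cells of $\Delta$.

\begin{lemma}\label{lem:test}
Suppose that $u\in\CC$ and $w\in\RR^n_{>0}$ satisfy
\begin{equation}\label{eq:test}
w\cdot y\,\le\,p_u(y)\qquad\text{for all } y\in\RR^n .
\end{equation}
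Then $f_u$ is the unique solution of \eqref{eq:mle}.
\end{lemma}

\begin{proof}
Let $f$ be a log-concave density. We may assume that $f(x_i)>0$ for all $i$,
as its log-likelihood is $-\infty$ otherwise. Put $g=\log(Z(u)f)$ and
$y_i=g(x_i)$. The log-likelihood of $f$ minus that of $f_u$ equals
\[
w\cdot(y-u)\,\le\,\int_P(T_y-T_u)\,e^{T_u}\,dt
\,\le\,\int_P(g-T_u)\,e^{T_u}\,dt
\,\le\,\int_P\bigl(e^{g}-e^{T_u}\bigr)\,dt\,\le\,0 .
\]
The first step is \eqref{eq:test} with (T2), the second is (T3), the third is
$s\le e^s-1$, and the fourth is $\int_Pf\le1$. Equality in the last two steps
forces $f=f_u$ almost everywhere.\footnote{An optimal $f$ even equals $f_u$
everywhere. It vanishes off $P$, since otherwise concavity would put positive
mass there. We have $g=T_u$ in the interior of $P$ by continuity, and so
$g\le T_u$ on $P$ by concavity. Now $y\le u$ and $w\cdot(y-u)=0$ give $y=u$,
and (T3) gives $g\ge T_u$.}
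\end{proof}

It remains to find an open set of weights that pass this test.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider
\[
\Omega\,=\,\{\,(u,b)\in\CC\times L^\perp\ :\ b\cdot z<p_u(z)
\ \text{ for all unit vectors } z\in L^\perp\,\}.
\]
This set is non-empty by Lemmas~\ref{lem:cone} and~\ref{lem:width}. It is open
in $L\times L^\perp$, because the unit sphere is compact and $p_u(z)$ is
continuous in $(u,z)$ by (T1).

Since $T_u$ is linear in $u\in L$, the function $Z$ is smooth on $L$. Its
gradient $\nabla Z(u)\in L$ satisfies $\nabla Z(u)\cdot v=p_u(v)$ for $v\in L$.
Its Hessian is the quadratic form $v\mapsto\int_PT_v^2\,e^{T_u}dt$. This is
positive definite, as $v\ne0$ implies $\ell_{\sigma,v}\neq0$ for some $\sigma$.
Hence the map
\[
L\times L^\perp\to\RR^n,\qquad (u,b)\,\mapsto\,\nabla Z(u)+b
\]
has an invertible derivative everywhere. By the inverse function theorem, it
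sends $\Omega$ onto a non-empty open subset of $\RR^n$. We define $\UU_\Delta$
to be that subset.

Let $w=\nabla Z(u)+b$ with $(u,b)\in\Omega$. Write any $y\in\RR^n$ as $y=v+z$
with $v\in L$ and $z\in L^\perp$. Using (T2), we obtain \eqref{eq:test}:
\[
w\cdot y\,=\,p_u(v)+b\cdot z\,\le\,p_u(v)+p_u(z)\,=\,p_u(y).
\]
For the coordinate vector $e_i$, this gives $-w_i\le p_u(-e_i)\le0$. So
$\UU_\Delta$ lies in $\RR^n_{\ge0}$ and, being open, it lies in $\RR^n_{>0}$.
By Lemma~\ref{lem:test}, the unique solution for $w$ is $f_u$, and its cells
are those of~$\Delta$.
\end{proof}

\begin{example}
In Example~\ref{ex:square}, the line $L^\perp$ is spanned by $z=(1,-1,1,-1)$,
and $\CC=L$. Take $u=0$. We find $T_z(t)=1-2|t_1-t_2|$ and
$T_{-z}(t)=1-2|t_1+t_2-1|$, so $p_0(z)=p_0(-z)=\frac13$. Also,
$\nabla Z(0)=\frac14(1,1,1,1)$. The uniform density is therefore optimal along
the whole segment of weights
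\[
\tfrac14(1,1,1,1)+\beta\,(1,-1,1,-1),\qquad |\beta|\le\tfrac1{12}.
\]
Each $u$ in the three-dimensional space $L$ has such a segment, parallel to
$z$. With their endpoints removed, these segments sweep out the open set
$\UU_\Delta\subset\RR^4$.
\end{example}

\section{Polytopes of Weights}

For $u\in\CC$, let $K_u$ be the set of all $w\in\RR^n$ that satisfy
\eqref{eq:test}. Its support function is $p_u$. By (T2), we have
$K_u=\nabla Z(u)+B$, with $B$ as in the proof of Lemma~\ref{lem:width} (and
$B=\{0\}$ if $L^\perp=\{0\}$). Hence $\UU_\Delta$ is the union of the relative
interiors of the sets $K_u$, and
\begin{equation}\label{eq:dim}
\dim K_u\,=\,n-\dim\CC\qquad\text{for every } u\in\CC .
\end{equation}

We now relate $K_u$ to the normal cones in \cite[Theorem 3.7]{RSU}. This uses a
standard fact about refinements (cf.\ \cite[\S 2.3]{DRS}): for $u\in\CC$,
$y\in\RR^n$ and all small $\varepsilon>0$,
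\begin{equation}\label{eq:perturb}
h_{X,u+\varepsilon y}\,=\,T_u+\varepsilon T_y ,
\end{equation}
and $u+\varepsilon y$ induces the refinement of $\Delta$ in which each cell is
divided into the regions of linearity of $T_y$. To see this, let $a$ be an
affine piece of $T_y$ on $\sigma$. At $x_i$, the function
$\ell_{\sigma,u}+\varepsilon a$ exceeds $u_i+\varepsilon y_i$ by
$\varepsilon(a(x_i)-y_i)\ge0$ if $i\in\sigma$, and by a positive amount if
$i\notin\sigma$ and $\varepsilon$ is small. So it equals
$h_{X,u+\varepsilon y}$ exactly on the region of $\sigma$ that belongs to $a$.

\begin{proposition}
A vector $w\in\RR^n_{>0}$ has optimal subdivision $\Delta$ if and only if
$w\in K_u$ for some $u\in\CC$. In particular, $\UU_\Delta$ is dense in the set
of these vectors.
\end{proposition}

\begin{proof}
One direction is Lemma~\ref{lem:test}. Conversely, suppose that the optimal
subdivision is $\Delta$. By the proof of Lemma~\ref{lem:cone}, the solution is
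$f_u$ for some $u\in\CC$. Adding a constant to all $u_i$ does not change $f_u$,
so we may assume that $Z(u)=\sum_iw_i$. By \eqref{eq:perturb}, the density
proportional to $\exp(h_{X,u+\varepsilon y})$ has log-likelihood at least
\[
w\cdot(u+\varepsilon y)-Z(u)\log\int_Pe^{T_u+\varepsilon T_y}\,dt .
\]
At $\varepsilon=0$ this is the optimal value. Its derivative there, which is
$w\cdot y-p_u(y)$, is therefore at most zero.
\end{proof}

Let $\Delta_1,\ldots,\Delta_m$ be the regular triangulations refining $\Delta$,
including those that omit points of $X$. Let $\varphi_{jk}$ be the function
that is affine on each simplex of $\Delta_j$, with value $1$ at the vertex
$x_k$ and value $0$ at all other vertices. We put $\varphi_{jk}=0$ if $x_k$ is
not a vertex of $\Delta_j$. Define $w^{\Delta_j}_u\in\RR^n$ to have $k$-th
coordinate $\int_P\varphi_{jk}\,e^{T_u}dt$. By the integral formula for $H$ in
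\cite[Proposition 3.2]{RSU}, these are the weight vectors of
\cite[Theorem 3.7]{RSU}. Problem 3.10 of that paper asks for a proof that their
rank is constant on the secondary cone.

\begin{corollary}
For every $u\in\CC$ we have
$K_u=\conv(w^{\Delta_1}_u,\ldots,w^{\Delta_m}_u)$. The affine hull of these
vectors has dimension $n-\dim\CC$, and their rank is $n-\dim\CC+1$.
\end{corollary}

\begin{proof}
By \eqref{eq:T}, we have $\sum_ky_k\varphi_{jk}\le T_y$ almost everywhere, so
$w^{\Delta_j}_u\cdot y\le p_u(y)$. For generic $y$, the refinement induced by
$u+\varepsilon y$ is a triangulation $\Delta_j$, and equality holds for that
$j$. Thus the two convex sets have the same support function. The dimension is
given by \eqref{eq:dim}. The rank is larger by one because $K_u$ lies in the
hyperplane $\sum_iw_i=Z(u)$, which misses the origin.
\end{proof}

The value proposed for the rank in \cite[Problem 3.10]{RSU} is $n-\dim\CC$.
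This should be read as the affine dimension: a triangulation that uses all
points has $\dim\CC=n$, and it has one non-zero weight vector.

\begin{small}
\begin{thebibliography}{99}

\bibitem{ADSSV}
B.~Axelrod, I.~Diakonikolas, A.~Sidiropoulos, A.~Stewart and G.~Valiant:
\emph{A polynomial time algorithm for log-concave maximum likelihood via
locally exponential families}, Advances in Neural Information Processing
Systems {\bf 32} (2019), {\tt arXiv:1907.08306}.

\bibitem{BS}
L.~Billera and B.~Sturmfels: \emph{Fiber polytopes},
Annals of Mathematics {\bf 135} (1992) 527--549.

\bibitem{CMS}
W.~Chen, R.~Mazumder and R.~Samworth:
\emph{A new computational framework for log-concave density estimation},
{\tt arXiv:2105.11387}.

\bibitem{CSS}
M.~Cule, R.~Samworth and M.~Stewart:
\emph{Maximum likelihood estimation of a multi-dimensional log-concave density},
J.~Royal Statistical Society B {\bf 72} (2010) 545--607.

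\bibitem{DRS}
J.~De Loera, J.~Rambau and F.~Santos:
\emph{Triangulations: Structures for Algorithms and Applications},
Springer, 2010.

\bibitem{DSS}
L.~D\"umbgen, R.~Samworth and D.~Schuhmacher:
\emph{Approximation by log-concave distributions, with applications to
regression}, Annals of Statistics {\bf 39} (2011) 702--730.

\bibitem{GHKKSS}
A.~Grosdos, A.~Heaton, K.~Kubjas, O.~Kuznetsova, G.~Scholten and M.-S.~Sorea:
\emph{Exact solutions in log-concave maximum likelihood estimation},
{\tt arXiv:2003.04840}, version of March 2020.

\bibitem{LOS}
C.~Lemar\'echal, F.~Oustry and C.~Sagastiz\'abal:
\emph{The $\mathcal U$-Lagrangian of a convex function},
Transactions of the American Mathematical Society {\bf 352} (2000) 711--729.

\bibitem{Lew}
A.~Lewis: \emph{Active sets, nonsmoothness, and sensitivity},
SIAM Journal on Optimization {\bf 13} (2002) 702--725.

\bibitem{RSU}
E.~Robeva, B.~Sturmfels and C.~Uhler:
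\emph{Geometry of log-concave density estimation},
Discrete and Computational Geometry {\bf 61} (2019) 136--160.
Numbering as in {\tt arXiv:1704.01910}.

\bibitem{Sch}
R.~Schneider: \emph{Convex Bodies: The Brunn--Minkowski Theory},
second edition, Cambridge University Press, 2014.

\end{thebibliography}
\end{small}

\end{document}
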